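# Exact solution of quadratic programs with linear complementarity constraints in $O(2.455^n)$ iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that a quadratic function of $n$ variables can be minimized exactly subject to $x\ge0$, $Ax+b\ge0$, $x^T(Ax+b)=0$ in at most $5\cdot2.455^n$ iterations, each consisting of $O(n)$ linear programs. No convexity, boundedness or nondegeneracy is assumed, and infeasible and unbounded problems are recognized. This strengthens the convergence theorem of Zhou, Fang and Xing, which assumes boundedness and gives an $\epsilon$-optimal value after a number of iterations of order $\epsilon^{-n}$. It also improves exponentially on the $3^n$ bound of active-set enumeration. The main step is to prove that the solution set of a linear complementarity problem of order $n$ has at most $1.5\cdot2.455^n$ faces. The base is nearly sharp: for all large $n$ there are bounded instances with at least $2.454^n$ faces. Extensions cover additional linear inequalities and a fixed number of quadratic constraints.

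**Keywords** Linear complementarity constraints · Nonconvex quadratic programming · Exact algorithm · Upper bound theorem

**Mathematics Subject Classification** 90C26 · 90C33 · 52B05

## 1 Introduction

Complementarity constraints arise when one optimizes over the equilibria of a system or the solutions of a lower-level problem. We study the problem

$$
V_{\rm QLCP}=\inf\Big\{q(x)=\tfrac12x^TQx+f^Tx+c \;\Big|\; x\in F_{\rm LCP}\Big\},\tag{QLCP}
$$

where $Q$ is an arbitrary symmetric matrix of order $n$, $A\in\mathbb R^{n\times n}$, $b,f\in\mathbb R^n$, $c\in\mathbb R$, and

$$
P=\{x\in\mathbb R^n\mid x\ge0,\ Ax+b\ge0\},\qquad F_{\rm LCP}=\{x\in P\mid x^T(Ax+b)=0\}.
$$

We write $w_i=w_i(x)=(Ax+b)_i$ and denote the all-ones vector by $1_n$. The support $\operatorname{supp}(s)$ of a vector $s$ is the set of indices of its nonzero entries. For a vector $\omega$ and an index set $S$, we put $\omega^S=\prod_{i\in S}\omega_i$ and read $1\pm\omega$ entrywise. For symmetric matrices, $X\cdot Y$ is the trace inner product and $Y\succeq0$ means that $Y$ is positive semidefinite.

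Problem (QLCP) contains binary quadratic programming and is therefore NP-hard. Global approaches include branch-and-bound [17], a logical Benders scheme for convex objectives [2], and completely positive reformulations [3]. Recent methods for finding stationary points are given in [13]. Zhou, Fang and Xing [22] cover $F_{\rm LCP}$ by ellipsoids, solve a conic relaxation over the cover, and refine the cover adaptively. Their main result (Theorem 10 with Remark 3) assumes that $P$ is bounded and $F_{\rm LCP}\ne\emptyset$. It states that the optimal value is found to within $\epsilon$ after at most $N_\epsilon$ iterations, where $N_\epsilon$ has order $(K\sqrt n/\epsilon)^n$ and $K$ depends on the data.

The dependence on $\epsilon$ can be removed by a classical argument. A quadratic program can be solved by examining the stationary points on each face of its feasible set [19]. At a point of $F_{\rm LCP}$, each pair $(x_i,w_i)$ has one of three sign patterns, so at most $3^n$ faces have to be examined. To our knowledge, no worst-case bound with a smaller base was known for the exact solution of (QLCP). For convex $q$ it suffices to solve $2^n$ convex programs, one for each choice of $x_i=0$ or $w_i=0$, but for general $q$ each of these programs is itself NP-hard.

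We prove that only an exponentially small fraction of the $3^n$ patterns can occur in one instance. The set $F_{\rm LCP}$ has at most $1.5\cdot2.455^n$ faces (Theorem 2), and the base cannot be lowered to $2.454$ (Theorem 3). This leads to our main result, Theorem 4: every instance of (QLCP) is solved exactly in at most $5\cdot2.455^n$ iterations. For rational data, each iteration takes polynomial time and the whole computation takes polynomial space.

The face bound does not follow by applying McMullen's upper bound theorem [18] to $P$, since $P$ can be a cube with $3^n$ faces. We reduce it to a weighted face count for a single polyhedron and prove an upper bound for that count. The proof builds on the use of two opposite vertex orderings in [18, 20] and on the set-pair and random sampling arguments in [1, 7]. The upper bound theorem and cyclic polytopes have earlier been used to count equilibria of nondegenerate bimatrix games [14, 16, 21]. Those equilibria are isolated, whereas our difficulty comes from faces of positive dimension. The branching rules of our algorithm are standard ones from enumerative methods for complementarity problems [15] and from face enumeration [9]. The new contribution is the face count and the resulting complexity bound.

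Section 2 bounds the number of faces from above and below. Section 3 gives the algorithm, its convergence theorem and two extensions. Section 4 works through three examples, and Sect. 5 concludes.

## 2 Face structure of the feasible domain

Let $\mathcal A$ be the list of the $2n$ affine functions $x_1,\dots,x_n,w_1,\dots,w_n$. For $Z\subseteq\mathcal A$, let

$$
L(Z)=\{x\in\mathbb R^n\mid g(x)=0\text{ for all }g\in Z\}.
$$

Call two points of $F_{\rm LCP}$ equivalent if the same members of $\mathcal A$ vanish at both. The equivalence classes are called *cells*, and $\phi$ denotes their number. The cells are the relative interiors of the nonempty faces of $P$ that lie in $F_{\rm LCP}$, which we call the faces of $F_{\rm LCP}$.

If $Z$ is the set of all members of $\mathcal A$ vanishing on a cell $C$, we write $L_C=L(Z)$. Then $C$ is open in $L_C$, so $L_C$ is its affine hull, and

$$
C\subseteq L_C\cap P\subseteq F_{\rm LCP}.\tag{1}
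$$

We first study a single polyhedron. For an affine subspace $M\subseteq\mathbb R^k$ of dimension $d$ and a weight vector $\omega$, define

$$
\mathcal S(M)=\{\operatorname{supp}(s)\mid s\in M,\ s\ge0\},\qquad W(M,\omega)=\sum_{S\in\mathcal S(M)}\omega^S.
$$

Write $M=\{s\mid Hs=h\}$, where $H$ has $r=k-d$ linearly independent rows. We call $M$ *nondegenerate* if $h$ lies in no proper subspace of $\mathbb R^r$ spanned by columns of $H$. We need the usual perturbation argument in a form that keeps track of supports.

**Lemma 1** *Every affine subspace $M\subseteq\mathbb R^k$ has a nondegenerate translate $M'$ for which there is an injection $S\mapsto S'$ from $\mathcal S(M)$ to $\mathcal S(M')$ with $S\subseteq S'$.*

*Proof* The columns of $H$ span finitely many proper subspaces. Since $H$ is onto, there is an $\eta>0$ such that $H\eta$ lies in none of them. The line $h+\tau H\eta$ meets each of them at most once. Hence $M+\tau\eta$ is nondegenerate for all small $\tau>0$.

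Let $s\in M$ be nonnegative with support $S$, and let $E$ be the span of the columns indexed by $S$. Modulo $E$, the vector $H\eta$ is a nonnegative combination of the remaining columns. By Carathéodory's theorem, it is a positive combination modulo $E$ of columns that are linearly independent modulo $E$. Let $J$ be their index set, which is disjoint from $S$ and may be empty.

There is then a vector $y$ with $Hy=H\eta$ that is positive on $J$ and zero outside $S\cup J$. For small $\tau>0$, the point $s+\tau y\in M+\tau\eta$ is nonnegative and has support $S'=S\cup J$. Since $\mathcal S(M)$ is finite, one $\tau$ serves for all $S$. Put $M'=M+\tau\eta$.

If $\tilde s\in M$ has support contained in $S'$, then $H\tilde s=h\in E$. Independence modulo $E$ forces $\tilde s$ to vanish on $J$. Thus $S$ is the largest member of $\mathcal S(M)$ contained in $S'$, and the map is injective. $\square$

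From now on we fix

$$
\gamma=2.455,\qquad \rho=1.64,\qquad \lambda=\gamma/\rho<1.497.
$$

**Theorem 1** *Let $M\subseteq\mathbb R^k$ be an affine subspace of dimension $d$. If $\omega\in\{1,2\}^k$ has exactly $t$ entries equal to $2$, then*

$$
W(M,\omega)\le\rho^{\,d+t}\lambda^{k+1}.
$$

*Proof* Choose one nonnegative point of $M$ for each support, and take $\kappa$ larger than the coordinate sum of each chosen point. Append the coordinate $s_0=\kappa-\sum_{i=1}^ks_i$ with weight $\omega_0=1$. This preserves the dimension and does not decrease $W$. Now apply Lemma 1 in $\mathbb R^{k+1}$. All weights are at least 1, so we obtain a nondegenerate $M'$ of dimension $d$ with $W(M,\omega)\le W(M',\omega)$. The coordinate sum is constant on $M'$, so $\Pi=\{s\in M'\mid s\ge0\}$ is a polytope. We may assume that it is nonempty.

Choose a linear function $\psi$ that takes distinct values at the vertices of $\Pi$. Let $v$ be a vertex and $B_v$ its support. By nondegeneracy, $B_v$ is a basis, so the $d$ coordinates outside $B_v$ parametrize $M'$. On $M'$ we can therefore write

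$$
\psi(s)=\psi(v)+\sum_{j\notin B_v}\pi_js_j .
$$

Increasing one of these coordinates from zero, while the others stay zero, traces an edge from $v$ to another vertex. Hence every $\pi_j$ is nonzero. Let $D_v$ and $U_v$ be the sets of $j\notin B_v$ with $\pi_j<0$ and $\pi_j>0$, respectively. Then $|D_v|+|U_v|=d$.

For $S\subseteq\{0,\dots,k\}$, consider the face $\Pi_S=\{s\in\Pi\mid\operatorname{supp}(s)\subseteq S\}$. The formula for $\psi$ shows that

$$
\begin{aligned}
v\text{ maximizes }\psi\text{ on }\Pi_S&\iff B_v\subseteq S\subseteq B_v\cup D_v,\\
v\text{ minimizes }\psi\text{ on }\Pi_S&\iff B_v\subseteq S\subseteq B_v\cup U_v.
\end{aligned}\tag{2}
$$

A nonempty face has exactly one maximizing vertex and exactly one minimizing vertex. Grouping the supports by their maximizing vertex gives

$$
W(M',\omega)\le\sum_v\omega^{B_v}(1+\omega)^{D_v}.\tag{3}
$$

Let $\alpha,\beta\in(0,1)^{k+1}$. Form a random set $S$ by omitting each index $i$ independently with probability $\alpha_i$. The events in the second line of (2) are disjoint for different $v$, and they have probabilities $a_v=(1-\alpha)^{B_v}\alpha^{D_v}$. With $\beta$ in place of $\alpha$, the events in the first line are disjoint and have probabilities $b_v=(1-\beta)^{B_v}\beta^{U_v}$. Thus

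$$
\sum_va_v\le1,\qquad\sum_vb_v\le1.\tag{4}
$$

Put $\theta=0.18$. We choose $\alpha_i$, $\beta_i$ and $\lambda_i$ according to the weight $\omega_i$ so that

$$
\omega_i\le\lambda_i(1-\alpha_i)^\theta(1-\beta_i)^{1-\theta},\qquad
1+\omega_i\le\rho\lambda_i\alpha_i^\theta,\qquad
1\le\rho\lambda_i\beta_i^{1-\theta}.\tag{5}
$$

The table gives the choices. Its last three columns are the three right-hand sides of (5), rounded down.

| $\omega_i$ | $\lambda_i$ | $\alpha_i$ | $\beta_i$ | first | second | third |
|---|---|---|---|---|---|---|
| 1 | $\lambda$ | 0.3203 | 0.3345 | 1.00001 | 2.00009 | 1.0001 |
| 2 | $\rho\lambda$ | 0.1952 | 0.1830 | 2.0003 | 3.0004 | 1.0002 |

Multiply the first inequality of (5) over $B_v$, the second over $D_v$ and the third over $U_v$. Since $\prod_{i=0}^k\lambda_i=\rho^t\lambda^{k+1}$, this yields

$$
\omega^{B_v}(1+\omega)^{D_v}\le\rho^{\,d+t}\lambda^{k+1}\,a_v^\theta\, b_v^{1-\theta}.
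$$

By Hölder's inequality and (4), $\sum_va_v^\theta b_v^{1-\theta}\le1$. The claim now follows from (3). $\square$

We now return to $F_{\rm LCP}$. Branching on a complementary pair will double one weight and remove one dimension. These two effects cancel in the bound of Theorem 1.

**Theorem 2** *For all $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the number of cells satisfies*

$$
\phi\le\rho^n\lambda^{n+1}<1.5\cdot2.455^n .
$$

*Proof* We build a rooted tree whose nodes are labelled by nonempty affine subspaces, with $\mathbb R^n$ at the root. A node with label $L$ is a leaf if, for every $i$, at least one of $x_i,w_i$ vanishes identically on $L$. Otherwise we choose an index $i$ for which neither does. The children are then labelled $L\cap\{x_i=0\}$ and $L\cap\{w_i=0\}$, and an empty child is omitted.

Each child has dimension $\dim L-1$, and no index is chosen twice along a path. If $t_\ell$ denotes the depth of a leaf $\ell$, its label $L_\ell$ has dimension $n-t_\ell$. Since each node has at most two children,

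$$
\sum_\ell2^{-t_\ell}\le1.\tag{6}
$$

Fix a leaf $\ell$, and let $T$ be the set of the $t_\ell$ indices chosen on its path. For $i\in T$, let $g_i$ be the member of the pair $x_i,w_i$ that was not set to zero at that step. For $i\notin T$, select a member of the pair that vanishes on $L_\ell$, and let $g_i$ be the other one. Put

$$
M_\ell=\{(g_1(x),\dots,g_n(x))\mid x\in L_\ell\},
$$

and let $\omega_i=2$ for $i\in T$ and $\omega_i=1$ otherwise. Each cell $C\subseteq L_\ell$ gives a set $S(C)=\{i\mid g_i>0\text{ on }C\}\in\mathcal S(M_\ell)$. This set determines $C$, because the partner of every $g_i$ vanishes on $L_\ell$.

For any cell $C$, walk down from the root as follows. At a node with chosen index $i$, at least one of $x_i,w_i$ vanishes on $C$. If exactly one does, move to the corresponding child. If both do, choose a child by a fair coin. The walk ends at a leaf whose label contains $C$.

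Let $p(C,\ell)$ be the probability of ending at $\ell$. If $C\subseteq L_\ell$, a coin is needed on the path to $\ell$ exactly at the indices in $T\setminus S(C)$. Hence

$$
p(C,\ell)=2^{-|T\setminus S(C)|}=2^{-t_\ell}\,\omega^{S(C)}.
$$

Since $\dim M_\ell+t_\ell\le n$, Theorem 1 gives

$$
\sum_Cp(C,\ell)\le2^{-t_\ell}\,W(M_\ell,\omega)\le2^{-t_\ell}\rho^n\lambda^{n+1}.
$$

Finally, $\phi=\sum_C\sum_\ell p(C,\ell)$, and (6) completes the proof. $\square$

The base in Theorem 2 is nearly best possible, even under the boundedness assumption of [22]. The construction uses polynomials that are nonnegative on a finite set, as in Gale's description of cyclic polytopes [10].

**Theorem 3** *Let $\Phi(n)$ be the largest number of cells among instances of order $n$ with bounded $P$. Then $\lim_{n\to\infty}\Phi(n)^{1/n}$ exists and lies in $[2.4545,\,2.455]$. In particular, $\Phi(n)\ge2.454^n$ for all sufficiently large $n$.*

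*Proof* Take integers $k_1\ge0$, $k_2\ge1$ and $e\ge0$, and set $d=2k_1+2k_2$ and $n=d+2k_2+e$. Consider the $d$-dimensional affine space of polynomials $p(\xi)$ of degree at most $d$ with $\sum_{i=1}^np(i)=1$.

The values $p(1),\dots,p(d)$ are affine coordinates on this space. Indeed, two members with the same values differ by a multiple of $\prod_{i=1}^d(\xi-i)$. This product has a positive sum over $\{1,\dots,n\}$, so the multiple is zero. Hence there are affine functions $\ell_i$ with $p(i)=\ell_i(p(1),\dots,p(d))$ for $i>d$. Define $A$ and $b$ by

$$
w_i\equiv0\quad(i\le d),\qquad w_i=\ell_i(x_1,\dots,x_d)-x_i\quad(i>d).
$$

Then $\sum_i(x_i+w_i)=1$ identically, so $P$ is bounded.

If $p$ belongs to this space and is nonnegative on $\{1,\dots,n\}$, we obtain feasible points by taking $x_i=p(i)$ for $i\le d$ and $x_i\in\{0,p(i)\}$ for $i>d$. They lie in $2^j$ different cells, where $j$ is the number of $i>d$ with $p(i)>0$. Each of these cells determines the zeros of $p$ in $\{1,\dots,n\}$, since $p(i)=x_i+w_i$.

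Call a set $\{i,i+1\}$ a domino. Tile $\{1,\dots,d\}$ by $k_1$ dominoes and $2k_2$ singletons, and tile $\{d+1,\dots,n\}$ by $k_2$ dominoes and $e$ singletons. For each domino $\{i,i+1\}$, choose one of the factors $(\xi-i)^2$ and $(\xi-i)(\xi-i-1)$. Their product has degree $d<n$ and is nonnegative on the integers, so a positive multiple of it lies in our space.

The zeros determine the tiling and the factors. When we scan from the left, the first index not yet covered starts a domino exactly when it is a zero, and the next index then reveals the factor. In counting cells, a domino contributes a factor $2$ in the left part and $2+1=3$ in the right part. A singleton contributes $1$ on the left and $2$ on the right. Therefore

$$
\Phi(2k_1+4k_2+e)\ge\binom{k_1+2k_2}{k_1}\binom{k_2+e}{e}2^{k_1}3^{k_2}2^{e}.\tag{7}
$$

Let $\gamma_0=2.4545$ and $X=1/\gamma_0$. Multiplying the right-hand side of (7) by $X^{2k_1+4k_2+e}$ and summing over $k_1$ and $e$ gives

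$$
\frac{(3X^4)^{k_2}}{(1-2X^2)^{2k_2+1}(1-2X)^{k_2+1}}.
$$

As $k_2$ varies, these numbers form a geometric sequence with ratio

$$
\frac{3\gamma_0}{(\gamma_0^2-2)^2(\gamma_0-2)}>\frac{7.3635}{7.3617}>1.
$$

Each $n$ arises from at most $(n+1)^2$ triples $(k_1,k_2,e)$. Thus $\sum_n(n+1)^2\Phi(n)X^n$ diverges, and $\limsup\Phi(n)^{1/n}\ge\gamma_0$.

Block-diagonal instances show that $\Phi(n+n')\ge\Phi(n)\Phi(n')$. By Fekete's lemma the limit exists, and by Theorem 2 it is at most $2.455$. $\square$

## 3 Exact refinement algorithm for solving problem (QLCP)

We first show that three linear programs suffice to process one cell. For a cell $C$, define the polyhedron

$$
K_C=\{(x,\mu)\mid x\in L_C\cap P,\ \mu\ge0,\ Qx+f+\mu1_n\text{ is orthogonal to }L_C-L_C\}.
$$

We call $x$ a *candidate* of $C$ if $(x,0)\in K_C$. By (1), every candidate is feasible. We call $C$ *descending* if

$$
\sup_{K_C}\mu>0\quad\text{and}\quad\sup_{K_C}1_n^Tx=+\infty .
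$$

The next lemma is a cellwise form of the Frank–Wolfe theorem [8]. The idea of detecting unboundedness through the optimality conditions of a truncated problem is also used in [12].

**Lemma 2** *If $C$ is descending, then $q$ is unbounded below on $L_C\cap P$. If $F_{\rm LCP}\neq\emptyset$ and no cell is descending, then some cell has a candidate, and all candidates of that cell are optimal for (QLCP).*

*Proof* For $(x,\mu),(x',\mu')\in K_C$ we have

$$
q(x')-q(x)=\tfrac12\big(\nabla q(x)+\nabla q(x')\big)^T(x'-x)=-\tfrac12(\mu+\mu')\,1_n^T(x'-x).\tag{8}
$$

In particular, all candidates of one cell have the same value. If $C$ is descending, fix $(x,\mu)$ with $\mu>0$ and let $1_n^Tx'\to+\infty$. Then $q(x')\to-\infty$ by (8).

Now suppose that $F_{\rm LCP}\ne\emptyset$ and no cell is descending. For each large integer $k$, let $x^k$ minimize $q$ on the nonempty compact set $F_{\rm LCP}\cap\{1_n^Tx\le k\}$. Then $q(x^k)\to V_{\rm QLCP}$. Pass to a subsequence contained in one cell $C$.

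Since $C$ is open in $L_C$, the point $x^k$ is a local minimizer of $q$ on $L_C\cap\{1_n^Tx\le k\}$. These constraints are linear, so the Karush–Kuhn–Tucker conditions hold. They give $\mu_k$ with $(x^k,\mu_k)\in K_C$ and $\mu_k(k-1_n^Tx^k)=0$. If $\mu_k>0$ infinitely often, then $C$ is descending, which we have excluded. Hence $x^k$ is eventually a candidate of $C$, and the common value of the candidates of $C$ equals $V_{\rm QLCP}$. $\square$

The algorithm keeps an outer approximation of the unexplored part of $F_{\rm LCP}$ as a union of *pieces*

$$
G(Z,N)=\{x\in P\cap L(Z)\mid g(x)>0\text{ for all }g\in N\},\qquad Z,N\subseteq\mathcal A.
$$

One linear program decides whether a piece is nonempty. It maximizes $\tau\le1$ subject to $x\in P\cap L(Z)$ and $g(x)\ge\tau$ for $g\in N$, and the piece is nonempty exactly when the value is positive.

As in [6, 22], conic relaxations can supply lower bounds. Write $g(x)=a_g^T\begin{bmatrix}1\\x\end{bmatrix}$ for $g\in\mathcal A$, and let

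$$
\begin{aligned}
V(Z)=\inf\ &\tfrac12\begin{bmatrix}2c&f^T\\f&Q\end{bmatrix}\cdot Y\\
\text{s.t. }&Y_{11}=1,\quad Y\succeq0,\quad Ya_g=0\ \ (g\in Z),\\
&(Ya_g)_1\ge0,\quad a_g^TYa_{g'}\ge0\ \ (g,g'\in\mathcal A),\\
&a_{x_i}^TYa_{w_i}=0\ \ (i=1,\dots,n).
\end{aligned}
$$

For $x\in F_{\rm LCP}\cap L(Z)$, the matrix $\begin{bmatrix}1\\x\end{bmatrix}\begin{bmatrix}1\\x\end{bmatrix}^T$ is feasible here, so $V(Z)\le q(x)$. The use of this bound is optional, and the worst-case analysis does not rely on it.

---

**An exact refinement algorithm (ERA) for problem (QLCP).**

**Initialization:** Put $(\emptyset,\emptyset)$ on a stack and set $ub=+\infty$.

**Step 1:** If the stack is empty, stop and return the stored point, or report infeasibility if there is none. Otherwise begin an iteration by removing the top pair $(Z,N)$, and let $G=G(Z,N)$. If $G=\emptyset$, repeat Step 1. Optionally, if $V(Z)\ge ub$ is certified, discard $G$ and repeat Step 1.

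**Step 2:** If for some $i$ neither $x_i$ nor $w_i$ vanishes identically on $L(Z)$, put $(Z\cup\{x_i\},N)$ and $(Z\cup\{w_i\},N\cup\{x_i\})$ on the stack and go to Step 1.

**Step 3:** If for some $g\in\mathcal A$ both $G(Z\cup\{g\},N)$ and $G(Z,N\cup\{g\})$ are nonempty, put these two pairs on the stack and go to Step 1.

**Step 4:** Now $G$ is a cell. If it is descending, stop and report $V_{\rm QLCP}=-\infty$. Otherwise compute one candidate $x$, if there is any. If $q(x)<ub$, store $x$ and set $ub=q(x)$. Go to Step 1.

---

We can now prove the main result.

**Theorem 4** *For every instance of (QLCP), with or without the optional test, ERA stops after at most*

$$
2^{n+1}+2\phi\ \le\ 5\cdot2.455^n
$$

*iterations. It returns an exact global minimizer, or correctly reports that the problem is infeasible or unbounded below. Without the optional test, each iteration solves $O(n)$ linear programs. For rational data of encoding length $\Lambda$, this version runs in time $2.455^n\Lambda^{O(1)}$ and space $\Lambda^{O(1)}$.*

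*Proof* Each piece is defined by sign conditions on $\mathcal A$, so it contains every cell that it meets. Steps 2 and 3 both partition the cells of $G$ between the two new pieces. If Step 2 does not apply, then $G\subseteq F_{\rm LCP}$. If Step 3 does not apply either, every member of $\mathcal A$ has constant sign on $G$, so $G$ is a single cell, as claimed in Step 4.

We count the splits. An index used in Step 2 cannot be used there again for a descendant. Moreover, once Step 2 fails to apply to a piece, it fails for all descendants. The pieces split in Step 2 therefore form a binary tree with at most $n$ levels, and there are at most $2^n-1$ of them.

The nonempty pieces at which Step 2 first fails are disjoint unions of cells. Each later split divides such a union into two nonempty unions of cells. Hence there are at most $\phi$ splits in Step 3. In total, at most $1+2(2^n-1+\phi)$ pairs are put on the stack. Theorem 2 gives the stated bound.

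We turn to correctness. A report of unboundedness is correct by Lemma 2 and (1). Suppose instead that the stack becomes empty. Then each cell $C$ either reached Step 4 or was contained in a piece $G(Z,N)$ discarded by the optional test. In the latter case $L_C\subseteq L(Z)$, so $q\ge V(Z)\ge ub$ on $L_C\cap P$. By Lemma 2, such a cell is not descending, and none of its candidates has a value below the final $ub$.

Thus no cell is descending, and the final $ub$ is at most the value of every candidate. If $F_{\rm LCP}\ne\emptyset$, Lemma 2 shows that a point has been stored and that it is optimal. If $F_{\rm LCP}=\emptyset$, no point is stored.

Finally, Step 1 needs one linear program, Step 2 needs only linear algebra, Step 3 needs at most $4n$ linear programs, and Step 4 needs three. The tests in Step 3 also identify the functions that vanish on the cell, and hence $L_C$. Every program is built directly from the original data and index sets, so its encoding length is polynomial in $\Lambda$. The search is depth-first and has depth at most $3n$, so the stack holds $O(n)$ pairs. $\square$

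*Remark 1* If the optional test is omitted and Step 4 merely outputs $G$, ERA lists all cells within the same time and space bounds. By Theorem 3, no algorithm can do this in time $O(2.454^n)$ on all instances. Theorem 3 is not a lower bound for optimization methods that avoid visiting every cell.

### 3.1 General complementarity pairs and additional linear inequalities

Consider the problem

$$
\inf\{q(x)\mid x\in\mathbb R^n,\ g_i(x)\ge0,\ h_i(x)\ge0,\ g_i(x)h_i(x)=0,\ i=1,\dots,m\},\tag{9}
$$

where all $g_i$ and $h_i$ are affine. An ordinary linear inequality is a pair with $h_i\equiv0$. Cells and pieces are defined as before, with $(g_i,h_i)$ in place of $(x_i,w_i)$. In the definitions of $K_C$ and of descending cells, replace $1_n^Tx$ by $\sigma(x)=\sum_i(g_i(x)+h_i(x))$, and replace $1_n$ by $\nabla\sigma$.

**Theorem 5** *Suppose that the gradients of the functions $g_i,h_i$ span $\mathbb R^n$. Then ERA solves (9) exactly, or recognizes it as infeasible or unbounded, in at most $7\rho^n\lambda^m$ iterations. In particular, (QLCP) with $k$ additional linear inequalities needs at most $7\cdot2.455^n\cdot1.497^k$ iterations.*

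*Proof* The proof of Theorem 2 applies with $M_\ell\subseteq\mathbb R^m$ and gives $\phi\le\rho^n\lambda^{m+1}$. By the spanning assumption, the feasible points with $\sigma(x)$ at most a given number form a compact set. The proofs of Lemma 2 and of the correctness of ERA therefore carry over.

Each split in Step 2 uses a new index and replaces a nonempty $L(Z)$ by proper affine subsets. Hence a path contains at most $\min\{m,n+1\}$ such splits. Since $\rho\lambda>2$, we have $2^{\min\{m,n\}}\le\rho^n\lambda^m$. The number of iterations is thus at most $4\rho^n\lambda^m+2\phi\le7\rho^n\lambda^m$. $\square$

### 3.2 Additional quadratic constraints

Section 3.2 of [22] adds convex quadratic constraints to (QLCP). When the number of such constraints is fixed, they can be handled with the same exponential factor, and convexity is not needed. Bienstock and Michalka [5] used face enumeration in a similar way for trust-region problems. We rely on the following theorem of Grigoriev and Pasechnik.

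**Lemma 3** [11] *Fix $k$. Given $k$ rational polynomials of degree at most two in any number of variables, one can compute in polynomial time a finite set of points meeting every connected component of their common real zero set. The points are given by real univariate representations.*

The sign of a rational affine function at such a point can be determined in polynomial time [4].

**Theorem 6** *Fix $s$. Let $q_1,\dots,q_s$ be quadratic functions and $\nu$ a number, and suppose that all data are rational with total encoding length $\Lambda$. In time $2.455^n\Lambda^{O(1)}$ one can find an algebraic point satisfying*

$$
x\in F_{\rm LCP},\qquad q(x)\le\nu,\qquad q_j(x)\le0\quad(j=1,\dots,s),\tag{10}
$$

*or decide that none exists.*

*Proof* Put $q_0=q-\nu$ and list the cells as in Remark 1. For each cell $C$, parametrize $L_C$ rationally and apply Lemma 3 to

$$
X_C=\{(x,y)\in L_C\times\mathbb R^{s+1}\mid q_j(x)+y_j^2=0,\ j=0,\dots,s\}.
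$$

Accept a sample point $(x,y)\in X_C$ if $x\in P$. By (1), an accepted point satisfies (10).

Conversely, suppose that (10) has a solution, and let $C$ have least dimension among the cells containing one. Every point of $(L_C\cap P)\setminus C$ lies in a cell of smaller dimension. Hence

$$
\{(x,y)\in X_C\mid x\in C\}=\{(x,y)\in X_C\mid x\in P\}.
$$

The left side is nonempty and open in $X_C$, and the right side is closed. This set therefore contains a connected component of $X_C$, and with it a sample point, which is accepted. $\square$

If $P$ is bounded, then $|q|\le2^{\Lambda^{O(1)}}$ on $P$. When the constraints are consistent, bisection on $\nu$ then yields an exactly feasible $\epsilon$-optimal point in time $2.455^n(\Lambda+\log(1/\epsilon))^{O(1)}$, for $0<\epsilon<1$.

## 4 Examples

The following examples are worked by hand, without the optional conic test.

*Example 1* The first example of [22] has

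$$
q=-x_1^2-72x_1x_2+14x_2^2+53x_1-28x_2,\qquad w_1=x_2-x_1,\qquad w_2=1-x_1-x_2.
$$

ERA splits on the first pair and then splits both children on the second pair. One of the four resulting pieces is empty. The others are the points $(0,0)$, $(0,1)$ and $(\frac12,\frac12)$, with values $0$, $-14$ and $-2.25$. The exact minimizer $(0,1)$ is returned after seven iterations.

This example also shows why our pieces retain the inequalities $Ax+b\ge0$. The point $(\frac12,1)$ lies in the bounding box of $P$, satisfies $x^T(Ax+b)=-\frac14$, and has value $-23.75$. A relaxation built only from a cover of this box and the inequality $x^T(Ax+b)\le0$, as (QLCP-Relax) is printed in [22], cannot exclude it.

*Example 2* Let $w_1=x_2$ and $w_2=x_1$, so that $F_{\rm LCP}$ is the unbounded union of the two nonnegative half-axes. Let $q=x_1^2-3x_1x_2-2x_1+\delta x_2$. For the cell $\{x_1=0,\ x_2>0\}$, the orthogonality condition in $K_C$ reads $\mu=-\delta$. If $\delta=-1$, this cell is descending and ERA reports unboundedness. If $\delta=1$, no cell is descending. The candidates are then $(0,0)$ and $(1,0)$, and ERA returns $(1,0)$ with value $-1$.

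*Example 3* Even the number of isolated global minimizers can exceed $2^n$. Take a regular $n$-gon with $n\ge4$. Use the signed distances $x_1,x_2$ to two adjacent sides as affine coordinates, and let $\ell_3,\dots,\ell_n$ be the signed distances to the other sides, all positive inside. Put $w_1\equiv w_2\equiv0$ and $w_i=\ell_i(x_1,x_2)-x_i$ for $i\ge3$. Let $q$ be minus the squared distance from the point with coordinates $(x_1,x_2)$ to the centre.

The global minimizers are the feasible points lying over the vertices of the polygon. Their number is

$$
2^{n-2}+2\cdot2^{n-3}+(n-3)2^{n-4}=(n+5)2^{n-4},
$$

which exceeds $2^n$ for $n\ge12$. Block-diagonal copies of the case $n=32$ give more than $2.05^n$ isolated global minimizers whenever $32$ divides $n$.

## 5 Conclusion

Problem (QLCP) can be solved exactly in at most $5\cdot2.455^n$ iterations of $O(n)$ linear programs each, without convexity, boundedness or nondegeneracy assumptions. The bound comes from a weighted upper bound theorem for polyhedra. Together with the construction in Theorem 3, it places the growth rate of the maximum number of faces of $F_{\rm LCP}$ between $2.4545$ and $2.455$. The exact rate remains open, as does the question whether conic bounds or other information about the objective can give a smaller base for the optimization problem. Our results concern worst-case complexity, and we have not tested the practical performance of the algorithm.
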